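# Resumming the Loop Series: Zeta Function Lower Bounds in Attractive Graphical Models with Aligned Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

In attractive binary models, the Bethe approximation lower bounds the partition function. The standard estimate of the missing factor is the square root of a graph zeta function, a determinant which sums loops of all lengths. This estimate can overshoot, and we show how to turn it into a lower bound. The result applies to any attractive pairwise binary model, at any fixed point of belief propagation (BP) whose beliefs all favor the same state. Once edge correlations are capped at 1/2, it suffices to subtract a Gaussian Kullback–Leibler divergence, which measures the inconsistency of BP's linear response. The best such bound solves a concave maximization, stays finite where the zeta function diverges, and strictly improves on Bethe whenever the positive couplings contain a cycle. On a fixed graph of girth $g$, with no fields and couplings of size $\varepsilon$, its error is $O(\varepsilon^{2g})$, while the Bethe error has order $\varepsilon^g$. The bound fails if the alignment condition or the caps are removed. The proof rests on a strengthening of the GHS inequality: in a zero-field ferromagnet, the marginal of any four spins has a non-positive four-spin interaction.

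## 1 Introduction

The partition function $Z$ of a graphical model determines its likelihood, and is in general intractable. Variational methods replace it by the value of an optimization problem. They are most useful when that value is both accurate and known to lie on one side of the truth.

For the Bethe approximation $Z_\beta$ underlying loopy BP [23], Sudderth, Wainwright and Willsky [19] obtained such a guarantee from the loop series of Chertkov and Chernyak [2]. In an attractive binary model whose beliefs all favor the same state, every loop correction is non-negative, and so $Z\ge Z_\beta$. Ruozzi [16] proved this inequality for all log-supermodular binary models, with no condition on the beliefs. The bound can be tightened by adding loop corrections one at a time [6, 19], or by clamping variables [21]. However, the cost can grow exponentially with the length of the loops or the number of clamped variables.

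A different line of work sums loops of all lengths at once. The leading correction to $Z_\beta$ is the factor $\sqrt\zeta$, where $\zeta$ is the zeta function of the graph weighted by BP's edge correlations [12, 15, 20]. An analogous formula is exact for Gaussian models [9]. For binary models, $Z_\beta\sqrt\zeta$ is not a lower bound. It diverges when the fixed point loses stability, and in the zero-field case, at a stable symmetric fixed point, it is an upper bound [17].

Our main result identifies a term whose subtraction restores the lower bound. For attractive pairwise binary models, at fixed points whose beliefs favor a common state, we prove that

$$\log Z\ \ge\ \log Z_\beta+\tfrac12\log\zeta-D\big(\mathcal N(0,R)\,\|\,\mathcal N(0,H^{-1})\big).\tag{1}$$

Here $H$ is the Bethe Hessian, and both $H$ and $\zeta$ are computed from edge correlations capped at $1/2$. The matrix $R$ is any correlation matrix whose entries on edges are at most $1/2$. Equation (1) assumes that $H$ is positive definite, but Thm. 2 does not. The divergence is quadratic in the loop weights when these are small, so the leading correction is retained in full. The alignment hypothesis of [19], which Ruozzi showed to be unnecessary for the Bethe bound, cannot be removed from eq. (1).

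The proof requires a second result, a correlation inequality which to our knowledge is new. Sec. 3 proves it, and deduces a linear inequality among pair correlations. Sec. 4 uses the latter to compare binary and Gaussian models, and then examines the accuracy and the hypotheses of the resulting bound.

## 2 Attractive Models and Loop Corrections

### 2.1 Ferromagnets

Let $G=(V,E)$ have $n$ nodes, with spins $x_s\in\{-1,+1\}$. For an edge $e=(s,t)$ we write $x_e=x_sx_t$, and $A_e=A_{st}$ for a symmetric matrix $A$. We consider

$$p(x)=\frac1Z\exp\Big(\sum_{s\in V}\theta_sx_s+\sum_{e\in E}J_ex_e\Big).$$

The model is *attractive* if all $J_e\ge0$. Each mean $\mathbb E[X_s]$ is then an increasing function of the fields, whatever their signs, by the FKG inequality [5]. Throughout, "increasing" is meant in the weak sense.

A *ferromagnet* is an attractive model with $\theta=0$. The graph $G$ is simple, but the ferromagnets in our proofs may have parallel edges. Their correlations $M_{st}=\mathbb E[X_sX_t]$ obey the Griffiths inequalities [10]:

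$$M_{tv}\ge M_{st}M_{sv}\ge0,\qquad M_e\ge\tanh J_e.\tag{2}$$

A *correlation matrix* is a positive definite matrix with unit diagonal. We also use the standard fact that a positive definite matrix with non-positive off-diagonal entries has an entrywise non-negative inverse.

### 2.2 The Loop Series

Consider a BP fixed point of an attractive model, with pseudo-marginals $\tau$ and Bethe approximation $Z_\beta(\tau)$. Let $\xi_s$ be $X_s$ standardized to have mean zero and variance one under $\tau_s$. Let $\rho_{st}\ge0$ be the correlation coefficient of $\tau_{st}$. The loop series, in the form of [19, Prop. 1], states that

$$\frac{Z}{Z_\beta(\tau)}=\sum_{F\subseteq E}\ \prod_{e\in F}\rho_e\prod_{s\in V}\mathbb E_{\tau_s}\big[\xi_s^{d_s(F)}\big],\tag{3}$$

where $d_s(F)$ is the degree of $s$ in $F$.

We call $\tau$ *aligned* if the means $\mathbb E_{\tau_s}[X_s]$ are all non-negative, or all non-positive. When the fields have a common sign, the Bethe optimum is attained at an aligned fixed point, to which suitably initialized BP converges [11].

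A standardized binary variable satisfies $\xi_s^2=1+\gamma_s\xi_s$, where $\gamma_s=\mathbb E[\xi_s^3]$. At an aligned fixed point we may assume that all $\gamma_s\ge0$, since negating every $\xi_s$ leaves eq. (3) unchanged. By induction, all moments of $\xi_s$ are then non-negative and the even moments are at least one. Hence, whenever $0\le r_e\le\rho_e$,

$$\frac{Z}{Z_\beta(\tau)}\ \ge\ \mathcal E(r):=\sum_{F\text{ even}}\ \prod_{e\in F}r_e=2^{-n}\sum_x\prod_{e\in E}(1+r_ex_e).\tag{4}$$

Here $F$ is *even* if all its degrees are even. The bound of [19] keeps only the term $F=\emptyset$.

### 2.3 The Zeta Function

For $0\le r<1$, define

$$K(r)=\frac{r}{1-r^2},\qquad I(r)=-\tfrac12\log(1-r^2),$$

so that $I'=K$. Given edge weights $r_e\in[0,1)$, the *Bethe Hessian* $H=H(r)$ has diagonal entries $H_{ss}=1+\sum_{e\ni s}r_eK(r_e)$. It has $H_e=-K(r_e)$ on edges, and zeros elsewhere.

The *non-backtracking matrix* $B$ is indexed by directed edges. Its non-zero entries are $B_{s\to t,\,t\to v}=r_{tv}$ for $v\ne s$. The weighted Ihara–Bass formula [20] reads

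$$\zeta(r)^{-1}:=\det(\mathrm{Id}-B)=\det H\cdot\prod_{e\in E}(1-r_e^2).\tag{5}$$

Suppose that $B$ has spectral radius below one. Then $H$ is positive definite, and $(H^{-1})_{st}$ is the total weight of the non-backtracking walks from $s$ to $t$. Moreover, $\zeta=\prod_\ell(1-r^\ell)^{-1}$, where $\ell$ ranges over primitive, oriented, non-backtracking cycles and $r^\ell$ is the product of the weights along $\ell$ [17, 20].

When $r=\rho$, the matrix $H^{-1}$ is BP's linear response estimate of the correlation matrix of $X$. On graphs with cycles this estimate is inconsistent, because its diagonal entries can exceed one.

## 3 Correlation Inequalities for Ferromagnets

### 3.1 The Sign of the Four-Spin Interaction

In this subsection $\mathbb E_\sigma$ averages over uniform $\sigma\in\{-1,+1\}^4$, and $\chi=\sigma_1\sigma_2\sigma_3\sigma_4$.

**Theorem 1.** *Let $q$ be the marginal distribution of four distinct spins in a ferromagnet. Then*

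$$\mathbb E_\sigma[\chi\log q(\sigma)]\le0.\tag{6}$$

Non-negative fields can be represented by couplings to the fourth spin. Thus, in an attractive model with $\theta\ge0$, the marginal of any three variables has a non-positive three-way log-linear coefficient. Take these three variables to be new spins, attached to $s,t,v$ with strength $\varepsilon$. The coefficient is then $\varepsilon^3$ times the joint cumulant of $X_s,X_t,X_v$, up to $O(\varepsilon^4)$. The GHS inequality [7] is therefore the infinitesimal case of Thm. 1.

We remove the other spins one at a time, using the following lemma. Its proof is a maximum principle. Extremal arguments of this general kind were applied to other correlation inequalities in [1, 4].

**Lemma 1.** *Let $g:\{-1,+1\}^4\to\mathbb R$ be odd and increasing, and set $f(a)=\mathbb E_\sigma[\chi\log\cosh(g(\sigma)+a\cdot\sigma)]$. For every $a\in[0,\infty)^4$,*

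$$f(a)\le\max\Big\{f(0),\ \max_i\mathbb E_\sigma[\chi\sigma_ig]\Big\}.$$

*Proof.* We first check that $f$ is bounded above. If $a_1\ge\dots\ge a_4\ge0$ and $z=a_1-a_2-a_3$, direct evaluation gives

$$8\,\mathbb E_\sigma\big[\chi\,|a\cdot\sigma|\big]=|z+a_4|-|z-a_4|-2a_4\le0.$$

This suffices, because $\log\cosh y-|y|$ is bounded. Let $f^*$ be the supremum of $f$. We may assume that $f^*>f(0)$.

For $\varepsilon>0$, let $a^\varepsilon$ maximize $f(a)-\varepsilon\sum_ia_i$, and put $m^\varepsilon=\tanh(g+a^\varepsilon\cdot\sigma)$. Then $\mathbb E_\sigma[\chi\sigma_im^\varepsilon]=\varepsilon$ whenever $a_i^\varepsilon>0$. Write $\log\cosh y=y\tanh y+h(\tanh y)$, where $h$ is continuous on $[-1,1]$. It follows that

$$f(a^\varepsilon)-\varepsilon\sum_ia_i^\varepsilon=\mathbb E_\sigma\big[\chi\,(m^\varepsilon g+h(m^\varepsilon))\big].$$

As $\varepsilon\to0$, both the left side and $f(a^\varepsilon)$ tend to $f^*$. Along a subsequence, $a^\varepsilon\to a^*\in[0,\infty]^4$, and $m^\varepsilon$ converges to an odd increasing function $m$. Therefore

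$$f^*=\mathbb E_\sigma[\chi\,(mg+h(m))].\tag{7}$$

Since $f^*>f(0)$, some coordinate of $a^*$ is positive, say $a_1^*$.

We claim that $m$ does not depend on all four variables. Being odd, it has an expansion

$$m=\sum_i\alpha_i\sigma_i+\sum_i\beta_i\chi\sigma_i.$$

By monotonicity $\alpha_i\ge0$, with equality only if $m$ is independent of $\sigma_i$. For small $b\in\mathbb R^4$ with $b_2,b_3,b_4\ge0$, the point $a^\varepsilon+b$ is eventually feasible. Hence

$$\begin{aligned}0\ \ge\ \lim\big(f(a^\varepsilon+b)-f(a^\varepsilon)\big)&=\mathbb E_\sigma\big[\chi\log\big(\cosh(b\cdot\sigma)+m\sinh(b\cdot\sigma)\big)\big]\\&=\sum_i\beta_ib_i-\tfrac12\mathbb E_\sigma\big[\chi m^2(b\cdot\sigma)^2\big]+O(|b|^3).\end{aligned}\tag{8}$$

The first-order term gives $\beta_1=0$, and $\beta_i\le0$ for all $i$. Varying $b_1$ alone then gives $\mathbb E_\sigma[\chi m^2]=2\sum_i\alpha_i\beta_i\ge0$. If all $\alpha_i$ were positive, all $\beta_i$ would vanish. For $b=(-\delta,\delta,0,0)$, the last line of eq. (8) would then equal $2\alpha_3\alpha_4\delta^2+O(\delta^3)$, which is positive for small $\delta>0$. This proves the claim.

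Relabel the coordinates so that $m$ is independent of $\sigma_4$. Equation (7) becomes $f^*=\mathbb E_\sigma[\chi mg]$. If $a^*$ were finite, then $g+a^*\cdot\sigma$ would be independent of $\sigma_4$. As both summands are increasing, $g$ would be independent of $\sigma_4$ too, giving $f^*=0=f(0)$. So some coordinate of $a^*$ is infinite, and $m(+,+,+)=1$.

The function $d(\cdot)=\frac12\big(g(\cdot,+)-g(\cdot,-)\big)$ of $(\sigma_1,\sigma_2,\sigma_3)$ is even and non-negative. Let $d_0=d(+,+,+)$. For $i\le3$, let $d_i$ and $m_i$ be the values of $d$ and $m$ when only $\sigma_i$ is negative. Put $\lambda_i=(1-m_i)/2\ge0$. Since $4\beta_4=1-m_1-m_2-m_3\le0$, we have $\lambda_1+\lambda_2+\lambda_3\le1$. Consequently,

$$4f^*=d_0-\sum_{i=1}^3d_i+2\sum_{i=1}^3\lambda_id_i\ \le\ d_0-\sum_{i=1}^3d_i+2\max_{1\le i\le3}d_i=4\max_{1\le i\le3}\mathbb E_\sigma[\chi\sigma_ig].\qquad\square$$

*Proof of Theorem 1.* Call the four spins *terminals*, and the others *hidden*. Edges between terminals do not affect the left side of eq. (6). We use induction on the number of hidden nodes, and then on the number of hidden nodes adjacent to a terminal. If the latter number is zero, the left side vanishes.

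Otherwise, choose a hidden node $u$ whose couplings $a\in[0,\infty)^4$ to the terminals are not all zero. Delete these couplings. Let $Z^\pm(\sigma)$ be the resulting partition sum, with the terminals fixed to $\sigma$ and $x_u=\pm1$. The function $g=\frac12\log(Z^+/Z^-)$ is odd by spin-flip symmetry, and increasing by FKG. We have

$$q(\sigma)\propto\sqrt{Z^+Z^-}\,\cosh(g+a\cdot\sigma),$$

so the left side of eq. (6) equals $c+f(a)$, where $c=\mathbb E_\sigma[\chi\log\sqrt{Z^+Z^-}]$.

Now $c+f(0)$ is the same quantity for the ferromagnet with the couplings $a$ deleted. Similarly, $c+\mathbb E_\sigma[\chi\sigma_ig]$ is this quantity for the ferromagnet in which $u$ is merged with terminal $i$. All five values are non-positive by induction, and Lemma 1 completes the proof. $\square$

### 3.2 A Linear Inequality for Pair Correlations

**Proposition 1.** *In a ferromagnet with $r_e=\tanh J_e$, define*

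$$w_e=\frac{r_e}{1+r_e^2-2r_eM_e}.\tag{9}$$

*Then $w_e\ge K(r_e)$, and for all nodes $s$ and $v$,*

$$\sum_{e=(s,t)}w_e\,(M_{tv}-M_eM_{sv})\ \le\ M_{sv}-\mathbf 1\{s=v\},\tag{10}$$

*where the sum is over the edges incident to $s$.*

*Proof.* The first claim follows from $M_e\ge r_e$. If $v=s$, both sides of eq. (10) vanish, so assume $v\ne s$.

Delete $s$, and let $m(h)$ be the mean of $X_v$ in the remaining model under a field vector $h$. Given non-negative vectors $h_1,h_2,h_3$, attach three terminals having these vectors as their couplings. Attach a fourth terminal to $v$ with strength $\varepsilon\ge0$. The left side of eq. (6) vanishes at $\varepsilon=0$, so its derivative there is non-positive. This derivative is $\mathbb E_\sigma[\sigma_1\sigma_2\sigma_3\,m(\sum_{i\le3}\sigma_ih_i)]$. As $m$ is odd, we obtain

$$m(h_1+h_2+h_3)+m(-h_1-h_2+h_3)\le m(-h_1+h_2+h_3)+m(h_1-h_2+h_3).\tag{11}$$

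For a set $A$ of edges at $s$, let $\Delta_A$ be the decrease in $M_{sv}$ when the couplings in $A$ are negated. By symmetry $M_{sv}=\mathbb E[X_v\mid X_s=1]$, and this conditioning turns the couplings at $s$ into fields. Equation (11) therefore says that $\Delta_A+\Delta_{A'}\le\Delta_{A\cup A'}$ for disjoint $A,A'$. Negating all couplings at $s$ negates $M_{sv}$, so

$$\sum_{e\ni s}\Delta_{\{e\}}\le2M_{sv}.$$

Finally, negating $J_e$ reweights the distribution by $1-Tx_e$, where $T=\tanh2J_e=2r_e/(1+r_e^2)$. For $e=(s,t)$, this gives

$$\Delta_{\{e\}}=M_{sv}-\frac{M_{sv}-TM_{tv}}{1-TM_e}=2w_e\,(M_{tv}-M_eM_{sv}).\qquad\square$$

## 4 Lower Bounds Beyond the Bethe Approximation

### 4.1 The Zeta Function Bound

For edge weights $r$ and an $n\times n$ correlation matrix $R$, define

$$\Phi(r,R)=\tfrac12\log\det R+\sum_{e\in E}\Big[I(r_e)+K(r_e)\big(\min\{R_e,\tfrac12\}-r_e\big)\Big].\tag{12}$$

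This function is concave in $R$, and can be evaluated with one determinant.

**Theorem 2.** *Let $\tau$ be an aligned BP fixed point of an attractive pairwise binary model, and let $0\le r_e\le\min\{\rho_e,\frac12\}$ for every edge. Then for every correlation matrix $R$,*

$$\log Z\ \ge\ \log Z_\beta(\tau)+\Phi(r,R).\tag{13}$$

*The maximum of $\Phi(r,\cdot)$ is non-negative, and it is positive if the edges with $r_e>0$ contain a cycle. If $H(r)$ is positive definite and $R_e\le\frac12$ on every edge, then*

$$\Phi(r,R)=\tfrac12\log\zeta(r)-D\big(\mathcal N(0,R)\,\|\,\mathcal N(0,H(r)^{-1})\big).\tag{14}$$

The theorem does not restrict the graph or the coupling strengths, and it does not require the fixed point to be stable. The fields may have mixed signs, provided that the beliefs are aligned.

Away from the cap, maximizing over $R$ adds a diagonal matrix to $H$ so that its inverse has unit diagonal. Such *diagonal consistency* is used heuristically in adaptive TAP and expectation consistent inference [14], and in susceptibility propagation [22]. When $R_e=r_e$ on all edges, $\Phi$ has the form of the loop term in the entropy approximation of Sessak and Monasson [18]. These works do not establish bounds on $Z$.

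### 4.2 Comparison with Gaussian Models

Attractive Gaussian models satisfy an analogue of eq. (10) with equality. This limits how the two kinds of model can differ.

**Lemma 2.** *Consider a ferromagnet with correlations $M$, and weights $w_e$ as in eq. (9). Let $R$ be a correlation matrix whose inverse has off-diagonal entries $(R^{-1})_{st}=-\sum_{e=(s,t)}c_e$, where $c_e\ge0$ and the sum is over the ferromagnet's edges joining $s$ and $t$. Put*

$$a_e=w_e(1-M_e^2),\qquad b_e=c_e(1-R_e^2).$$

*If $a_e\ge b_e$ and $a_eR_e\ge b_eM_e$ for every edge, then $a_eR_e=b_eM_e$ for every edge.*

*Proof.* The matrix $R$ is entrywise non-negative. So is the Gaussian conditional covariance given coordinate $s$, since it is the inverse of a principal submatrix of $R^{-1}$. Thus $R_{tv}\ge R_{st}R_{sv}$. The identity $R^{-1}R=\mathrm{Id}$ gives $(R^{-1})_{ss}=1+\sum_{e\ni s}c_eR_e$, and then

$$\sum_{e=(s,t)}c_e\,(R_{tv}-R_eR_{sv})=R_{sv}-\mathbf 1\{s=v\}.\tag{15}$$

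Fix $v$. For each edge $e=(s,t)$, write

$$(M_{sv},M_{tv})=\mu_e(1,M_e)+\mu_e'(M_e,1),\qquad(R_{sv},R_{tv})=\nu_e(1,R_e)+\nu_e'(R_e,1).$$

For instance, $\mu'_e=(M_{tv}-M_eM_{sv})/(1-M_e^2)$. All four coefficients are non-negative, by eq. (2) and its Gaussian counterpart above.

Multiply eq. (10) by $R_{sv}$, subtract $M_{sv}$ times eq. (15), and sum over $s$. The right sides cancel. Collecting the terms of each edge, we find that

$$\sum_e\Big[(\mu_e\nu_e'+\mu_e'\nu_e)(a_e-b_e)+(\mu_e\nu_e+\mu_e'\nu_e')(a_eR_e-b_eM_e)\Big]\le0.$$

Every term is non-negative by hypothesis, so every term vanishes. Given an edge $e=(s,t)$, the choice $v=s$ makes $\mu_e=\nu_e=1$, and the conclusion follows. $\square$

The caps at $1/2$ are used in the following elementary estimate, which is verified in the Appendix.

**Lemma 3.** *Let $r,R,M$ be real numbers with $0<r\le R\le\frac12$ and*

$$0\le M-r\le\frac{1+r^2}{1-r^2}\,(R-r).$$

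*Put $a=r(1-M^2)/(1+r^2-2rM)$ and $b=K(r)(1-R^2)$. Then $a\ge b$ and $aR\ge bM$. The second inequality is strict if $R>r$.*

We now bound $\mathcal E(r)$. For use in Sec. 4.3, we allow a second set of edges $E'$, which may be parallel to those of $E$.

**Proposition 2.** *Let $0\le r_e\le\frac12$ for $e\in E$, and let $J_e'\ge0$ for $e\in E'$. For every correlation matrix $R$,*

$$\log\Big[2^{-n}\sum_x\prod_{e\in E}(1+r_ex_e)\prod_{e\in E'}\exp(J_e'x_e)\Big]\ \ge\ \Phi(r,R)+\sum_{e\in E'}J_e'R_e.\tag{16}$$

*Proof.* Let $\Gamma(r,J',R)$ be the left side minus the right side, and suppose that it is negative at some point. Minimize $\Gamma$ over all correlation matrices, and over all parameters $r_e,J'_e$ between zero and their values at that point. A minimizer exists, since $\Gamma$ is continuous and tends to $+\infty$ as $\det R\to0$.

From now on $(r,J',R)$ denotes this minimizer, so $\Gamma(r,J',R)<0$. Discard the edges whose parameter is zero. Let $M$ be the correlation matrix of the ferromagnet with couplings $\operatorname{artanh}r_e$ on $E$ and $J'_e$ on $E'$.

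Optimality in $R$ shows that $R^{-1}$ has the form required by Lemma 2. On $E'$ we have $c_e=J_e'$. On $E$ we have $0\le c_e\le K(r_e)$, with $c_e=0$ if $R_e>\frac12$. Moreover, each remaining parameter can be decreased, so the corresponding partial derivative of $\Gamma$ is non-positive. We use this to check the hypotheses of Lemma 2.

For $e\in E'$, the derivative condition says that $M_e\le R_e$. We also have $M_e>0$ and $w_e\ge K(\tanh J_e')=\frac12\sinh2J_e'>c_e$. Hence $a_e>b_e$ and $a_eR_e>b_eM_e$.

For $e\in E$, the derivative condition and eq. (2) give

$$0\le\frac{M_e-r_e}{1-r_e^2}\le\frac{1+r_e^2}{(1-r_e^2)^2}\Big(\min\{R_e,\tfrac12\}-r_e\Big).\tag{17}$$

If $R_e>\frac12$, then $b_e=0$ and both hypotheses hold strictly. If $R_e\le\frac12$, they follow from Lemma 3 and $c_e\le K(r_e)$, and the second is strict unless $R_e=r_e$.

By Lemma 2, no edge has $a_eR_e>b_eM_e$. So no edge of $E'$ remains, and every remaining edge has $R_e=r_e$. Equation (17) then gives $M_e=r_e$, which means that $\partial\mathcal E/\partial r_e=0$. Since $\mathcal E$ is a sum of non-negative terms, $e$ lies on no cycle of remaining edges.

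These edges therefore form a forest, and $\mathcal E(r)=1$. The Gaussian with covariance $R$ is Markov on this forest, so $\det R=\prod_e(1-r_e^2)$ and $\Phi(r,R)=0$. Thus $\Gamma=0$, a contradiction. $\square$

*Proof of Theorem 2.* Equation (13) follows from eq. (4) and Prop. 2, with $E'=\emptyset$. For eq. (14), note that $\operatorname{tr}(HR)=n-2\sum_eK(r_e)(R_e-r_e)$. The divergence equals $\frac12[\operatorname{tr}(HR)-n-\log\det(HR)]$, and eq. (5) gives the identity.

It remains to bound the maximum of $\Phi$. For $0\le\lambda\le1$, let

$$U(\lambda)=\max\{\tfrac12\log\det R:\ R_e\ge\lambda r_e\text{ for all }e\in E\},$$

where $R$ ranges over correlation matrices. This concave program is strictly feasible, and $U(0)=0$. Its Lagrange multipliers $c_e\ge0$ are unique, because the optimal $R^{-1}$ has entries $-c_e$ on edges and zeros elsewhere off the diagonal. Hence $U'(\lambda)=-\sum_ec_er_e$.

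The inverse of the $2\times2$ block of $R$ on $e$ has off-diagonal entry $-K(R_e)$. It is also a Schur complement of $R^{-1}$, which shows that $c_e\le K(R_e)$. This inequality is strict if the endpoints of $e$ are joined by another path of edges with positive multipliers. By complementary slackness, $c_e\le K(\lambda r_e)$ for all $e$. When $\lambda>0$, any cycle with positive weights $r_e$ contains an edge where this is strict. Integrating over $\lambda$ gives

$$\max_R\Phi(r,R)\ \ge\ U(1)+\sum_eI(r_e)\ \ge\ 0,$$

and the last inequality is strict if such a cycle exists. $\square$

### 4.3 Accuracy of the Bound

One can avoid optimizing over $R$ by normalizing the linear response matrix.

**Corollary 1.** *In the setting of Thm. 2, suppose that $B$ has spectral radius below one. Let $C=H^{-1}$ and $\delta_s=C_{ss}-1$, and suppose that $C_{st}\le\frac12\sqrt{C_{ss}C_{tt}}$ on every edge. Then*

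$$\log\frac{Z}{Z_\beta(\tau)}\ \ge\ \tfrac12\log\zeta(r)-\tfrac38\sum_sH_{ss}\delta_s^2.\tag{18}$$

*If in addition $\theta=0$, $\tau$ is the symmetric fixed point, and $r_e=\tanh J_e$, then $\log(Z/Z_\beta(\tau))\le\frac12\log\zeta(r)$.*

*Proof.* Take $R_{st}=y_sy_tC_{st}$, where $y_s=C_{ss}^{-1/2}\le1$. The identity $HC=\mathrm{Id}$ gives $\sum_{e\ni s}K(r_e)C_e=H_{ss}C_{ss}-1$. Using this, the divergence in eq. (14) equals

$$\tfrac12\sum_s(y_s^2-1-\log y_s^2)+\tfrac12\sum_{e=(s,t)\in E}K(r_e)C_e\,(y_s-y_t)^2.$$

The first term is at most $\frac14\sum_s\delta_s^2$. Since $(y_s-y_t)^2\le(1-y_s)^2+(1-y_t)^2$, the second is at most

$$\tfrac12\sum_sH_{ss}\big(\sqrt{C_{ss}}-1\big)^2\le\tfrac18\sum_sH_{ss}\delta_s^2.$$

As $H_{ss}\ge1$, eq. (18) follows.

The upper bound is due to Saade, Krzakala and Zdeborová [17]. It holds because $Z/Z_\beta=\mathcal E(r)$ in this case, and every even subgraph is an edge-disjoint union of simple cycles. $\square$

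We give three zero-field examples, with $r_e=\tanh J_e$. Their error estimates do not extend automatically to non-zero fields, where eq. (4) gives up part of the loop series.

*Short cycles.* Fix a graph of girth $g$, and multiply fixed positive couplings by $\varepsilon\to0$. The Bethe error has order $\varepsilon^g$. Since $\delta_s=O(\varepsilon^g)$, the error of eq. (18) is $O(\varepsilon^{2g})$. On a nearest-neighbor grid, it falls from order $\varepsilon^4$ to $O(\varepsilon^8)$.

*Dense graphs.* Suppose that $\sum_{e\ni s}r_e\le\lambda<1$ at every node, and that $r_e\le\varepsilon\le(1-\lambda)/2$ on every edge. Summing over all walks shows that every entry of $C-\mathrm{Id}$ is at most $\varepsilon/(1-\lambda)$. Also $H_{ss}\le2$, so the error is at most $n\varepsilon^2/(1-\lambda)^2$. For fixed $\lambda$ and $\varepsilon=o(n^{-1/2})$, the bound recovers $Z$ within a factor $1+o(1)$. By contrast, on the complete graph with $r_e=\lambda/n$, the Bethe bound is off by a constant factor.

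*A critical point.* On the complete graph with $r_e=1/(n-2)$, the zeta function is infinite. Taking all off-diagonal entries of $R$ equal to $n^{-1/2}$ in eq. (12) gives $\Phi=\frac14\log n+O(1)$. This matches the classical order $Z/Z_\beta\asymp n^{1/4}$ of the critical Curie–Weiss model.

For ferromagnets, Prop. 2 also lets us split each coupling as $J_e=\operatorname{artanh}r_e+J_e'$, so that the part above the cap is not discarded. The choice $r=0$ gives the symmetric adaptive TAP approximation [14], whose error has order $J^4$ even on a single edge [13]. The best split is therefore at least as tight as that approximation.

### 4.4 Necessity of the Hypotheses

To see that alignment is needed, take two triangles sharing an edge. Give the endpoints of that edge fixed beliefs of opposite bias, with third moments $\gamma>0>\gamma'$. Give every edge the same small correlation $\rho$. These pseudo-marginals are a BP fixed point of the attractive model that they parameterize. By eq. (3),

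$$\log(Z/Z_\beta)=2\rho^3+\rho^4+\gamma\gamma'\rho^5+O(\rho^6).$$

With $r=\rho$, the right side of eq. (18) equals $2\rho^3+\rho^4+O(\rho^6)$, which is larger. Thus eq. (13) fails at this fixed point.

Neither cap can be removed, although we do not claim that the value $1/2$ is optimal. On a triangle with $R_e=r_e\to1$, the uncapped version of $\Phi$ diverges, while $\mathcal E\le2$. Next, take a large complete graph with a fixed weight $r>0$, and with $R_e$ close to one. The uncapped value per edge approaches $I(r)+r/(1+r)$. This exceeds $\log(1+r)$, which is an upper bound on $|E|^{-1}\log\mathcal E$.

## 5 Discussion

Positivity of the loop series at aligned fixed points was first used to justify dropping all of its corrections. We have shown that it also allows them to be summed, in the form of a determinant, while keeping a lower bound. The sum $\mathcal E(r)$ can also be estimated by the randomized algorithm of Jerrum and Sinclair [8]. Theorem 2 instead gives a deterministic and explicit certificate, built from quantities that BP already computes.

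Two extensions remain open. For beliefs of mixed bias, Sec. 4.4 shows that the correction must be weakened, presumably by a term involving their third moments. For the higher-order attractive factors of [19], the loop series is still positive, but we do not know an analogue of Prop. 1.

## References

[1] O. Abdelghani, R. Bauerschmidt, T. Bodineau, and B. Dagallier. The Ding–Song–Sun inequality for a class of even ferromagnets. arXiv:2609.08980, 2026.

[2] M. Chertkov and V. Y. Chernyak. Loop series for discrete statistical models on graphs. *J. Stat. Mech.*, P06009, 2006.

[3] P. Csikvári and B. Szegedy. On Sidorenko's conjecture for determinants and Gaussian Markov random fields. *Random Struct. Alg.*, 62, 2023.

[4] J. Ding, J. Song, and R. Sun. A new correlation inequality for Ising models with external fields. *Probab. Theory Relat. Fields*, 186, 2023.

[5] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys.*, 22:89–103, 1971.

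[6] V. Gómez, J. M. Mooij, and H. J. Kappen. Truncating the loop series expansion for belief propagation. *JMLR*, 8:1987–2016, 2007.

[7] R. B. Griffiths, C. A. Hurst, and S. Sherman. Concavity of magnetization of an Ising ferromagnet in a positive external field. *J. Math. Phys.*, 11:790–795, 1970.

[8] M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.*, 22:1087–1116, 1993.

[9] J. K. Johnson, V. Y. Chernyak, and M. Chertkov. Orbit-product representation and correction of Gaussian belief propagation. In *ICML*, 2009.

[10] D. G. Kelly and S. Sherman. General Griffiths' inequalities on correlations in Ising ferromagnets. *J. Math. Phys.*, 9:466–484, 1968.

[11] F. Koehler. Fast convergence of belief propagation to global optima: Beyond correlation decay. In *NeurIPS*, 2019.

[12] R. Mori. New understanding of the Bethe approximation and the replica method. arXiv:1303.2168, 2013.

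[13] M. Opper, U. Paquet, and O. Winther. Perturbative corrections for approximate inference in Gaussian latent variable models. *JMLR*, 14, 2013.

[14] M. Opper and O. Winther. Expectation consistent approximate inference. *JMLR*, 6:2177–2204, 2005.

[15] G. Parisi and F. Slanina. Loop expansion around the Bethe–Peierls approximation for lattice models. *J. Stat. Mech.*, L02003, 2006.

[16] N. Ruozzi. The Bethe partition function of log-supermodular graphical models. In *NIPS*, 2012.

[17] A. Saade, F. Krzakala, and L. Zdeborová. Spectral bounds for the Ising ferromagnet on an arbitrary given graph. arXiv:1609.08269, 2016.

[18] V. Sessak and R. Monasson. Small-correlation expansions for the inverse Ising problem. *J. Phys. A*, 42:055001, 2009.

[19] E. B. Sudderth, M. J. Wainwright, and A. S. Willsky. Loop series and Bethe variational bounds in attractive graphical models. In *NIPS*, 2007.

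[20] Y. Watanabe and K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. In *NIPS*, 2009.

[21] A. Weller and T. Jebara. Clamping variables and approximate inference. In *NIPS*, 2014.

[22] M. Yasuda and K. Tanaka. Susceptibility propagation by using diagonal consistency. *Phys. Rev. E*, 87:012134, 2013.

[23] J. S. Yedidia, W. T. Freeman, and Y. Weiss. Constructing free energy approximations and generalized belief propagation algorithms. *IEEE Trans. IT*, 51:2282–2312, 2005.

## Appendix: An Estimate on a Single Edge

The proof of Thm. 2 used two auxiliary inequalities. The determinant inequality $U(1)+\sum_eI(r_e)\ge0$ was proved there; for equal edge weights it goes back to Csikvári and Szegedy [3]. Here we prove the other, Lemma 3.

The upper bound on $M$ can be written as $M\le R+\eta$, where

$$\eta=\frac{2r^2(R-r)}{1-r^2}\le\tfrac83\,r^2\big(\tfrac12-r\big)<\tfrac1{10}.$$

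In particular $M<1$. Put $N=(M-r)/(1-rM)$. A direct calculation gives

$$\frac{K(r)M}{a}=K(r)+K(N),\qquad K(N)=\frac{(M-r)(1-rM)}{(1-r^2)(1-M^2)}.$$

The inequality $aR\ge bM$ is therefore equivalent to

$$K(N)\le K(R)-K(r)=\frac{(R-r)(1+rR)}{(1-r^2)(1-R^2)}.\tag{19}$$

If $R=r$, then $M=r$ and both sides vanish. Suppose that $R>r$. Since $K(N)$ increases with $M$, it suffices to prove strict inequality at $M=R+\eta$. After cancelling $R-r$, this becomes

$$(1+r^2)(1-rM)(1-R^2)<(1-r^2)(1+rR)(1-M^2).$$

Use $1-rM\le1-rR$ on the left, and $1-M^2=1-R^2-\eta(2R+\eta)$ on the right. The right side then exceeds the left by at least

$$2r(R-r)\big[1-R^2-r(1+rR)(2R+\eta)\big]\ \ge\ 2r(R-r)\big[\tfrac34-\tfrac12\cdot\tfrac54\cdot\tfrac{11}{10}\big]>0.$$

This proves eq. (19) for every admissible $M$.

It remains to show that $a\ge b$. If $M\ge R$, this follows from $aR\ge bM$. If $M<R$, it follows from $1-M^2>1-R^2$ and $1+r^2-2rM\le1-r^2$. $\square$
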